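\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage{mathrsfs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\pd}{pd}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\title{Lagrange multipliers and exact augmented Lagrangians for variational problems with linear PDE
constraints on polytopes}
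\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study multidimensional variational problems constrained by a linear system of partial differential equations
with constant coefficients. For every such system and every convex polytope we determine whether the multiplier
rule holds in $L^2$ and whether the augmented Lagrangian of Di Pillo--Grippo type is exact. Both properties are
equivalent to the closedness of the range of the constraint operator, and we give a necessary and sufficient
algebraic condition for the latter. For a homogeneous operator on a box the condition is that, for each $q$, the
$(q + 1)$th matrix in a free resolution of the symbol has maximal rank at all nonzero complex frequencies with at
most $q$ nonreal coordinates. In particular, the answer can change when the box is rotated. The criterion covers
operators of any order with lower order terms, all exponents $1 < p < \infty$, and curvilinear polytopes. By
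duality, it also describes all operators that satisfy Korn's inequality modulo their kernel on such a domain.
\end{abstract}

\section{Introduction}

An exact augmented Lagrangian is a function of primal and dual variables whose unconstrained minimizers, for a
finite value of the penalty parameter, are the solutions of a constrained problem paired with their Lagrange
multipliers. Such functions go back to Di Pillo and Grippo \cite{DiPilloGrippo}. Dolgopolik extended them to
Hilbert spaces \cite{DolgopolikI} and applied them to the calculus of variations and optimal control
\cite{DolgopolikII}. One of these applications concerns multiple integrals on a box with nonholonomic, that is,
first order PDE constraints \cite[Sect.~3.3]{DolgopolikII}. The multiplier rule can fail for such problems
(cf.\ \cite[Sect.~2.3]{GiaquintaHildebrandt}), so the existence of square integrable multipliers is postulated
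there. Even for linear constraints, the exactness theorems also assume extra regularity of KKT points, and either
the weak lower semicontinuity of the augmented Lagrangian or the existence of its minimizers. This leaves open the
basic question: \textit{for which PDE constraints do the multiplier rule and exactness actually hold?}

For a linear constraint both properties are equivalent to the closedness of the range of the constraint operator
(Theorem~\ref{thm:Abstract}). This reduction is elementary. The difficulty is to decide when a differential
operator $B(D)$ of order $k$ maps $W^{k, p}_0(E)$ onto a closed subspace of $L^p(E)$. A dual form of the same
question asks when an operator $\mathcal{A}$ of order $k$ satisfies the Korn inequality
\begin{equation} \label{eq:Korn}
  \inf_{\mathcal{A} v = 0} \| u - v \|_{W^{k, p}(E)} \le C \| \mathcal{A} u \|_{L^p(E)}
  \quad \forall u \in W^{k, p}(E).
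\end{equation}
On the whole space, the homogeneous analogue of \eqref{eq:Korn} holds exactly when the symbol has constant rank at
nonzero real frequencies \cite{FonsecaMuller,GuerraRaita}. On bounded domains there are positive results for
several classes of operators. These include operators with finite dimensional kernel (Smith \cite{Smith}), the de
Rham complex and the complexes derived from it (Costabel and McIntosh \cite{CostabelMcIntosh}, Arnold and Hu
\cite{ArnoldHu}), and operators of maximal rank (Arroyo-Rabasa \cite{ArroyoRabasa}, who raised the question of
whether constant rank suffices). Gmeineder and Schiffer \cite{GmeinederSchiffer} proved a Poincar\'{e} lemma on the
square for first order operators of constant complex rank, and rank conditions were related to syzygies in
\cite{HarkonenNicklassonRaita}. None of these conditions on the operator involves the shape of the domain. We know
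of no earlier necessary and sufficient condition for a given polytope, even for the three dimensional cube.

Our main result, Theorem~\ref{thm:Main}, is such a condition for all operators with constant coefficients and all
convex polytopes, including curvilinear ones. It consists of a restriction on the lower order terms and of one
rank condition for each face. The interior of the domain gives the classical constant rank condition. A face of
codimension $q$ gives a condition on the $(q + 1)$th matrix of a free resolution of the principal symbol, at the
complex frequencies whose imaginary part is normal to this face. As a consequence, in three dimensions every
homogeneous constraint of constant rank obeys the multiplier rule on almost every rotated cube, although the rule
may fail on a particular cube and on the ball. In four dimensions there are constraints of constant rank for which
it fails on every convex polytope.

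The form of the criterion was suggested by a result of complex analysis, namely the description of Douady's
privileged polydiscs in terms of homological codimension, due to Siu \cite{Siu} and Pourcin \cite{Pourcin}. We do
not use their theorems. Our proof of sufficiency relies on Skoda's division theorem \cite{Skoda} and on Rychkov's
Littlewood--Paley decomposition with supports in a cone \cite{Rychkov}. It also borrows two ideas from commutative
algebra: the Buchsbaum--Eisenbud acyclicity criterion, and the face complex used to prove that normal semigroup
rings are Cohen--Macaulay (see \cite[Sects.~6.3 and 9.1]{BrunsHerzog}).

Section~\ref{sect:Preliminaries} contains definitions and the reduction to the closed range property. The criterion
is proved in Section~\ref{sect:ClosedRange} and applied in Section~\ref{sect:Applications}.

\section{Preliminaries}
\label{sect:Preliminaries}

In this section we fix the terminology concerning augmented Lagrangians, domains, and symbols of differential
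operators.

\subsection{Exact augmented Lagrangians}

Let $F \colon X \to H$ be a bounded linear operator between real Hilbert spaces, and let
$\mathcal{I} \colon X \to \RR$ be a differentiable function with Lipschitz continuous gradient. Consider the problem
\[
  \min \enspace \mathcal{I}(u) \quad \text{subject to} \quad F u = 0. \eqno{(\mathcal{P})}
\]
A consistent constraint $F u = b$ takes this form after a shift. A pair $(u, \lambda) \in X \times H$ is a
\textit{KKT point} if $F u = 0$ and $\nabla \mathcal{I}(u) + F^* \lambda = 0$. For this problem the augmented
Lagrangian of \cite[Sect.~2.1]{DolgopolikII} is
\begin{equation} \label{eq:AugmLagr}
  \mathscr{L}(u, \lambda, c) = \mathcal{I}(u) + \langle \lambda, F u \rangle
  + \frac{c}{2} \big( 1 + \| \lambda \|^2 \big) \| F u \|^2
  + \frac{1}{2} \big\| F \big( \nabla \mathcal{I}(u) + F^* \lambda \big) \big\|^2.
\end{equation}
Put $S_c(\gamma) = \{ (u, \lambda) \mid \mathscr{L}(u, \lambda, c) \le \gamma \}$. We call a point
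\textit{stationary} for $\mathscr{L}(\cdot, c)$ if all lower Dini directional derivatives at this point are
nonnegative. At points of differentiability this means that the gradient vanishes.

\begin{definition}
The function $\mathscr{L}$ is \textit{completely exact} if for every $\gamma \in \RR$ there is $c(\gamma)$ such that
for all $c \ge c(\gamma)$:
\begin{enumerate}
\item the infimum of $\mathscr{L}(\cdot, c)$ is the optimal value of $(\mathcal{P})$;
\item the global minimizers of $\mathscr{L}(\cdot, c)$ are exactly the KKT points $(u, \lambda)$ with $u$ globally
optimal for $(\mathcal{P})$;
\item the stationary points of $\mathscr{L}(\cdot, c)$ in $S_c(\gamma)$ are exactly the KKT points with
$\mathcal{I}(u) \le \gamma$;
\item every local minimizer of $\mathscr{L}(\cdot, c)$ lying in $S_c(\gamma)$ is a KKT point with $u$ locally
optimal for $(\mathcal{P})$.
\end{enumerate}
\end{definition}

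\begin{theorem} \label{thm:Abstract}
The following statements are equivalent:
\begin{enumerate}
\item the range of $F$ is closed;
\item for every $\mathcal{I}$, each locally optimal solution of $(\mathcal{P})$ has a Lagrange multiplier;
\item for every $\mathcal{I}$ that is bounded below on $\ker F$, the function $\mathscr{L}$ is completely exact.
\end{enumerate}
They remain equivalent if only the functions $\mathcal{I}(u) = \frac{1}{2} \| u - z \|^2$, $z \in X$, are allowed.
\end{theorem}

The equivalence of the first two statements is classical. We prove the theorem in the appendix.

\begin{remark}
It was asked in \cite[Sect.~4]{DolgopolikII} whether the augmented Lagrangian of the minimum energy problem for a
linear evolution equation is globally exact as soon as the input map has closed image. Theorem~\ref{thm:Abstract},
applied to the input map, shows that it is.
\end{remark}

\subsection{Sobolev spaces and curvilinear polytopes}

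Throughout, $1 < p < \infty$ and $p' = p/(p - 1)$. For $s \in \mathbb{Z}$ the norm of $W^{s, p}(\RR^n)$ is denoted
by $\| \cdot \|_{s, p}$. For a closed set $G$ we write $W^{s, p}_G$ for the subspace of elements supported in $G$.
If $E$ is a bounded Lipschitz domain and $s \ge 0$, then $W^{s, p}_{\overline{E}} = W^{s, p}_0(E)$, and the dual of
$W^{-s, p'}_{\overline{E}}$ is $W^{s, p}(E)$. We put $D = - \ii \nabla$ and
$\widehat{u}(\zeta) = \int e^{- \ii x \cdot \zeta} u(x) \, dx$. The polar of a cone $\Gamma \subset \RR^n$ is
$\Gamma^{\circ} = \{ y \mid x \cdot y \le 0 \ \forall x \in \Gamma \}$.

\begin{definition} \label{def:Polytope}
A nonempty bounded open set $E \subset \RR^n$ is a \textit{curvilinear polytope} if for every
$x_0 \in \overline{E}$ there are a convex polyhedral cone $T(x_0)$ with nonempty interior and a $C^1$
diffeomorphism $\Psi$ of a neighbourhood $U$ of $x_0$ onto a neighbourhood of $0$ such that
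\[
  \Psi(x_0) = 0, \quad \Psi'(x_0) = I, \quad E \cap U = \Psi^{-1}(\interior T(x_0)).
\]
The cone $N(x_0) = T(x_0)^{\circ}$ is the \textit{normal cone} at $x_0$. We denote by $\Sigma_q(E)$ the union of all
faces of dimension at most $q$ of all the cones $N(x_0)$, $x_0 \in \overline{E}$.
\end{definition}

Such sets have Lipschitz boundary, and always $\Sigma_0(E) = \{ 0 \}$. If $E$ is a convex polytope, $\Sigma_q(E)$ is
the union of the normal cones of its faces of codimension at most $q$. In particular, for a box
$\prod_j (a_j, b_j)$ it is the set of vectors with at most $q$ nonzero coordinates. Finite circular cylinders,
half-balls and bounded $C^1$ domains are curvilinear polytopes as well. For a $C^1$ domain $\Sigma_1(E) = \RR^n$.

\subsection{Polynomial matrices}

Let $R = \CC[\zeta_1, \ldots, \zeta_n]$, and let $R_{\le j}$ be the space of polynomials of degree at most $j$. Fix
an $\ell \times d$ matrix $B$ with entries in $R_{\le k}$, and let $A$ be its homogeneous part of degree $k$. Put
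\[
  J = A R^d, \qquad M = R^{\ell} / J.
\]
Let $\widetilde{J}$ be the linear span of the leading forms (the homogeneous parts of top degree) of the elements of
$B R^d$. It is a graded submodule of $R^{\ell}$ containing $J$.

Put $A_1 = A$, and let the columns of $A_{i + 1}$ be homogeneous generators of the module of polynomial solutions
of $A_i h = 0$. By Hilbert's syzygy theorem they can be chosen so that the process stops, and then the matrices
$A_i$ form a finite free resolution of $M$. Define the algebraic cones
\[
  Z_i = \Big\{ z \in \CC^n \Bigm| \rank A_i(z) < \max_{\zeta \in \CC^n} \rank A_i(\zeta) \Big\}, \quad i \ge 1,
\]
with $Z_i = \emptyset$ beyond the end of the resolution. A subscript $z$ will denote localization at the maximal
ideal of a point $z \in \CC^n$. The cokernel of $A_i$ is an $(i - 1)$th syzygy of $M$, and it is free at $z$ exactly
when $z \notin Z_i$. Hence, with $\pd$ denoting projective dimension,
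\begin{equation} \label{eq:ProjDim}
  Z_i = \{ z \in \CC^n \mid \pd M_z \ge i \}.
\end{equation}
It follows that the sets $Z_i$ depend only on $A$, that $Z_1 \supset Z_2 \supset \ldots \supset Z_{n + 1} = \emptyset$,
and that $\Ext^i_R(M, R)$ is supported in $Z_i$. The same argument at the generic points of $Z_i$ gives
$\dim Z_i \le n - i$.

\section{Differential operators with closed range}
\label{sect:ClosedRange}

In this section functions are complex valued, and $\langle \cdot, \cdot \rangle$ is the bilinear pairing of
distributions and test functions.

\begin{theorem} \label{thm:Main}
Let $E$ be a curvilinear polytope, $1 < p < \infty$, and $s \in \mathbb{Z}$. The operator
\begin{equation} \label{eq:Operator}
  B(D) \colon \big( W^{s + k, p}_{\overline{E}} \big)^d \to \big( W^{s, p}_{\overline{E}} \big)^{\ell}
\end{equation}
has closed range if and only if the following two conditions hold:
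\begin{enumerate}
\item[\textup{(D)}] there is $j_0$ such that $B R^d \cap R_{\le j + k}^{\ell} = B R_{\le j}^d$ for all $j \ge j_0$;
\item[\textup{(R)}] for each $q \in \{ 0, \ldots, n - 1 \}$ there is no $z \in Z_{q + 1} \setminus \{ 0 \}$ with
$\im z \in \Sigma_q(E)$.
\end{enumerate}
\end{theorem}

The degree condition (D) does not involve $E$, and it holds automatically if $B$ is homogeneous of degree $k$. The
case $q = 0$ of the rank condition (R) says that $A$ has constant rank on $\RR^n \setminus \{ 0 \}$. Neither
condition involves $s$ or $p$. The proof occupies the next three subsections.

\subsection{Necessity}

Suppose that the range of \eqref{eq:Operator} is closed. Then every $y$ in the range equals $B(D) u$ for some $u$
with $\| u \|_{s + k, p} \le C \| y \|_{s, p}$. Therefore
\begin{equation} \label{eq:DualEstimate}
  |\langle y, \Phi \rangle| \le C \| y \|_{s, p} \| \Theta \|_{- s - k, p'}
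\end{equation}
for all test functions $\Phi$, $\Theta$ on $\RR^n$ such that $\Theta = B(-D)^T \Phi$ near $\overline{E}$.

Fix $x_0 \in \overline{E}$, a face $\sigma$ of $N(x_0)$, and $z \in \CC^n \setminus \{ 0 \}$ with $\im z$ in the
relative interior of $\sigma$. Let $q = \dim \sigma$. We will show that
\begin{equation} \label{eq:LocalGoal}
  \widetilde{J}_z = J_z \quad \text{and} \quad z \notin Z_{q + 1}.
\end{equation}
Choose orthonormal coordinates $x = (x', x'') \in \RR^q \times \RR^{n - q}$ in which $\sigma$ spans
$\RR^q \times \{ 0 \}$. Then $z''$ is real and $\sigma^{\circ} = V \times \RR^{n - q}$, where $V \subset \RR^q$ is a
closed convex cone with nonempty interior. Moreover, for some $\delta > 0$,
\begin{equation} \label{eq:Decay}
  x' \cdot \im z' \le - \delta |x'| \quad \forall x' \in V.
\end{equation}
If $q = 0$ or $q = n$, one group of variables is absent, and the auxiliary functions of these variables used below
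are replaced by $1$. Fix an index $j$ with $z_j \ne 0$ and put $\mu = |s| + k$. Fix also a smooth function
$\kappa(x')$, bounded with all its derivatives, that equals $1$ if $\dist(x', V) \le 1$ and $0$ if
$\dist(x', V) \ge 2$.

\begin{lemma} \label{lem:BlowUp}
There is $C$ such that for all $f \in \widetilde{J}$, $w \in C_0^{\infty}(\interior \sigma^{\circ})$ and
$\Phi \in C_0^{\infty}(\RR^n)^{\ell}$
\[
  \big| \langle D_j^{2 \mu} f(D) w, \Phi \rangle \big|
  \le C \, \| f(D) w \|_{2 \mu, p} \, \| \kappa A(-D)^T \Phi \|_{2 \mu, p'}.
\]
\end{lemma}

\begin{proof}
Choose $a \in T(x_0)$ with $\sigma = N(x_0) \cap a^{\perp}$. Since $T(x_0)$ is polyhedral, $T(x_0) - a$ coincides
with $\sigma^{\circ}$ near the origin. For large $t$ put $x_t = \Psi^{-1}(t^{-1/2} a)$. As $t \to \infty$,
\[
  t \Psi(x_t + x / t) - t^{1/2} a \to x \quad \text{locally uniformly in } x.
\]
Hence any compact subset of $\interior \sigma^{\circ}$ lies in $t (E - x_t)$ for large $t$, and any compact set
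disjoint from $\sigma^{\circ}$ is disjoint from $t (\overline{E} - x_t)$ for large $t$.

Write $v^{[t]}(x) = v(t (x - x_t))$. For test functions $v$, integers $|r| \le \mu$ and $t \ge 1$ one has
\begin{equation} \label{eq:Scaling}
  \| (D_j^{\mu} v)^{[t]} \|_{r, p} \le C t^{r - n/p} \| v \|_{2 \mu, p},
\end{equation}
and likewise with $p'$. For $r \ge 0$ this is a change of variables. For $r < 0$ it follows from
$(D_j^{\mu} v)^{[t]} = t^r D_j^{|r|} \big( (D_j^{\mu - |r|} v)^{[t]} \big)$.

Write $f$ as the sum of the leading forms of finitely many $F_l \in B R^d$ of degrees $n_l$. Put
$f_t(\zeta) = \sum_l t^{- n_l} F_l(t \zeta)$ and $B_t(\zeta) = t^{-k} B(t \zeta)$, so that $f_t \to f$ and
$B_t \to A$ coefficientwise. For large $t$ the function
\[
  y_t = \big( D_j^{\mu} f_t(D) w \big)^{[t]} = \sum_l t^{- n_l} F_l(D) \big( (D_j^{\mu} w)^{[t]} \big)
\]
belongs to $B(D) C_0^{\infty}(E)^d$. Put
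\[
  \Phi_t = (D_j^{\mu} \Phi)^{[t]}, \qquad
  \Theta_t = t^k \Big( D_j^{\mu} \big( \kappa B_t(-D)^T \Phi \big) \Big)^{[t]}.
\]
The compact set $\supp \Phi \cap \supp (1 - \kappa)$ misses $\sigma^{\circ}$, so $\Theta_t = B(-D)^T \Phi_t$ near
$\overline{E}$ for large $t$. Apply \eqref{eq:DualEstimate} to $y_t$, $\Phi_t$, $\Theta_t$ and use
\eqref{eq:Scaling}. The left-hand side carries the factor $t^{-n}$, and the right-hand side the factor
$t^{s - n/p} \, t^k \, t^{- s - k - n/p'} = t^{-n}$. Cancel it and let $t \to \infty$.
\end{proof}

Let $\mathfrak{a} \subset R$ be the ideal generated by the $n - q$ components of $\eta = \zeta'' - z''$.

\begin{lemma} \label{lem:Inclusion}
For every $m \ge 0$ one has
$\widetilde{J}_z \cap \mathfrak{a}^m R_z^{\ell} \subset \mathfrak{a}^m J_z + \mathfrak{a}^{m + 1} R_z^{\ell}$.
\end{lemma}

\begin{proof}
Localization commutes with finite intersections, so it is enough to consider
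$f \in \widetilde{J} \cap \mathfrak{a}^m R^{\ell}$. Write
\[
  \zeta_j^{2 \mu} f(\zeta) = \sum_{|\beta| \ge m} \eta^{\beta} f_{\beta}(\zeta').
\]
As $\zeta_j$ is a unit in $R_z$, it suffices to show that $f_{\beta} \in J_z + \mathfrak{a} R_z^{\ell}$ when
$|\beta| = m$. Let $\mathfrak{n}$ be the maximal ideal of $z$. By Krull's intersection theorem, we only have to
prove that $\Lambda f_{\beta} = 0$ for every $L \ge 1$ and every linear functional $\Lambda$ on $R^{\ell}$ that
vanishes on $J + (\mathfrak{a} + \mathfrak{n}^L) R^{\ell}$.

Such a functional has the form $\Lambda h = \sum_{|\alpha| < L} c_{\alpha} \cdot \partial_{\zeta'}^{\alpha} h(z)$.
This formula extends it to entire functions, and $\Lambda (A h) = 0$ for all entire $h$. Put
\[
  \phi(x) = \sum_{|\alpha| < L} c_{\alpha} (- \ii x')^{\alpha} e^{- \ii x \cdot z}.
\]
Then $\langle v, \phi \rangle = \Lambda \widehat{v}$ for all test functions $v$, and so $A(-D)^T \phi = 0$.

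Choose $g \in C_0^{\infty}(\interior V)$ with $\widehat{g}(\zeta') = 1 + O(|\zeta'|^L)$, a function
$\theta \in C_0^{\infty}(\RR^q)$ equal to $1$ near the origin, and arbitrary
$\chi, \chi_1 \in C_0^{\infty}(\RR^{n - q})$. For large $K$ we apply Lemma~\ref{lem:BlowUp} to
\[
  w(x) = e^{\ii x \cdot z} g(x') \chi(x'' / K), \qquad \Phi(x) = \phi(x) \theta(x' / K) \chi_1(x'' / K).
\]
The operator $(D'' - z'')^{\beta}$ acts on $w$ by replacing $\chi$ with $K^{- |\beta|} D^{\beta} \chi$. Also
$\theta(x' / K) = 1$ on $\supp g$, and
$\Lambda \big( f_{\beta}(\zeta') \widehat{g}(\zeta' - z') \big) = \Lambda f_{\beta}$. Consequently,
\begin{gather*}
  \langle D_j^{2 \mu} f(D) w, \Phi \rangle
  = \sum_{|\beta| \ge m} K^{n - q - |\beta|} \, (\Lambda f_{\beta}) \int \chi_1 D^{\beta} \chi \, dx'',
  \\
  \| f(D) w \|_{2 \mu, p} = O\big( K^{(n - q)/p - m} \big).
\end{gather*}
In $A(-D)^T \Phi$ only the terms with at least one derivative on the cut-off functions remain. By \eqref{eq:Decay},
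on $\supp \kappa$ the function $\phi$ and its derivatives decay exponentially in $x'$, uniformly in $x''$. Hence
\[
  \| \kappa A(-D)^T \Phi \|_{2 \mu, p'} = O\big( K^{(n - q)/p' - 1} \big).
\]
Divide the inequality of Lemma~\ref{lem:BlowUp} by $K^{n - q - m}$ and let $K \to \infty$. This gives
$\sum_{|\beta| = m} (\Lambda f_{\beta}) \int \chi_1 D^{\beta} \chi \, dx'' = 0$. Since $\chi$ and $\chi_1$ are
arbitrary, $\Lambda f_{\beta} = 0$ for all $|\beta| = m$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:Main}]
Since $J \subset \widetilde{J}$, Lemma~\ref{lem:Inclusion} and induction give
$\widetilde{J}_z \subset J_z + \mathfrak{a}^m R_z^{\ell}$ for all $m$. By Krull's theorem $\widetilde{J}_z = J_z$.

Next, suppose that $f_{\beta} \in R_z^{\ell}$ and
$\sum_{|\beta| = m} \eta^{\beta} f_{\beta} \in J_z + \mathfrak{a}^{m + 1} R_z^{\ell}$. By Lemma~\ref{lem:Inclusion}
this sum lies in $\mathfrak{a}^m J_z + \mathfrak{a}^{m + 1} R_z^{\ell}$. Comparing the coefficients of
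$\eta^{\beta}$ we get $f_{\beta} \in J_z + \mathfrak{a} R_z^{\ell}$. If $M_z \ne 0$, this says that the components of
$\eta$ form an $M_z$-quasi-regular sequence. For a finitely generated module over a Noetherian local ring such a
sequence is regular \cite[Thm.~16.3]{Matsumura}. Thus $M_z$ has depth at least $n - q$, and the
Auslander--Buchsbaum formula \cite[Thm.~19.1]{Matsumura} gives $\pd M_z \le q$. This bound is trivial if $M_z = 0$.
By \eqref{eq:ProjDim}, \eqref{eq:LocalGoal} is proved.

Every point of $\Sigma_q(E)$ lies in the relative interior of a face of dimension at most $q$ of a normal cone. As
the sets $Z_i$ decrease, (R) follows.

Finally, for any $z \ne 0$ we have $\im z \in N(x_0)$, where $x_0$ maximizes $x \cdot \im z$ over $\overline{E}$. By
\eqref{eq:LocalGoal} the finitely generated graded module $\widetilde{J} / J$ is supported at the origin. So $J$ and
$\widetilde{J}$ agree in all degrees above some $j_1$. If $f \in B R^d$ has degree $m > j_1$, its leading form is
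$A h$ with $h$ homogeneous of degree $m - k$, and $f - B h$ has smaller degree. Repeating this step we arrive in the
finite dimensional space $B R^d \cap R_{\le j_1}^{\ell}$, which is contained in $B R_{\le j_0}^d$ for some $j_0$.
This proves (D).
\end{proof}

\subsection{Parametrices supported in a cone}
\label{subsect:Parametrix}

In this subsection $\Gamma \subset \RR^n$ is a closed convex cone with nonempty interior. A closed set $G$ is called
\textit{$\Gamma$-invariant} if $G + \Gamma \subset G$. Convolution with a function supported in $\Gamma$ preserves
the property of being supported in such a set.

We first recall the construction of Rychkov \cite[Sect.~4]{Rychkov}. There is a Schwartz function on $\RR$ that is
supported in $[0, \infty)$, has integral $1$, and has all higher moments equal to zero. Its Fourier transform
$\omega$ is holomorphic in the lower half-plane. On the closed half-plane $\omega$ is smooth and rapidly decreasing
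with all derivatives, and $\omega - 1$ vanishes to infinite order at $0$. Choose linearly independent
$e_1, \ldots, e_n \in \Gamma$ and put
\[
  \Omega(\zeta) = \prod_{l = 1}^n \omega(e_l \cdot \zeta), \qquad
  \Omega_{\nu}(\zeta) = \Omega(2^{- \nu} \zeta) \enspace (\nu \ge 0), \qquad \Omega_{-1} = 0.
\]
For $\nu \ge 0$ define
\[
  \alpha_{\nu} = \Omega_{\nu} - \Omega_{\nu - 1}, \qquad
  \beta_{\nu} = 3 (\Omega_{\nu} + \Omega_{\nu - 1})
  - 2 (\Omega_{\nu}^2 + \Omega_{\nu} \Omega_{\nu - 1} + \Omega_{\nu - 1}^2).
\]
These are Fourier transforms of Schwartz functions supported in $\Gamma$. For $\nu \ge 1$ they are dyadic dilates of
two fixed functions vanishing to infinite order at $0$. The products $\alpha_{\nu} \beta_{\nu}$ are the successive
differences of $3 \Omega_{\nu}^2 - 2 \Omega_{\nu}^3$, so their sum is $1$. Let $\ell^2_s$ be the space of sequences
with the norm $(\sum_{\nu} 4^{\nu s} |g_{\nu}|^2)^{1/2}$. By the Hilbert space valued Mikhlin theorem, the operators
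\begin{equation} \label{eq:Retraction}
  \mathcal{S} u = \big( \alpha_{\nu}(D) u \big)_{\nu \ge 0}, \qquad
  \mathcal{R} g = \sum_{\nu \ge 0} \beta_{\nu}(D) g_{\nu}
\end{equation}
are bounded from $W^{s, p}(\RR^n)$ to $L^p(\RR^n; \ell^2_s)$ and back, respectively, for every $s$. They satisfy
$\mathcal{R} \mathcal{S} = I$ and preserve supports in every $\Gamma$-invariant set.

We also need the following case of Skoda's division theorem \cite[Th\'{e}or\`{e}me~1]{Skoda}. \textit{Let
$U \subset \CC^n$ be a pseudoconvex open set, let $\varphi$ be plurisubharmonic on $U$, and let $f$ and
$P = (P_1, \ldots, P_m)$, $m > n$, be holomorphic on $U$. If $|f|^2 |P|^{- 4 n - 2} e^{- \varphi}$ is integrable on
$U$, then $f = \sum_j P_j h_j$ for a holomorphic $h = (h_1, \ldots, h_m)$ such that
$|h|^2 |P|^{- 4 n} e^{- \varphi}$ is integrable on $U$.}

For polynomials with no common zero except the origin, the next lemma is classical (cf.\ \cite{Smith}). The point
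is that only the zeros in the tube $\RR^n + \ii \Gamma^{\circ}$ matter.

\begin{lemma} \label{lem:Parametrix}
Let $P_1, \ldots, P_m$ be homogeneous polynomials of degree $\mu \ge 1$ with no common zero in
$(\RR^n + \ii \Gamma^{\circ}) \setminus \{ 0 \}$. Then there are Fourier multipliers $Q_1(D), \ldots, Q_m(D)$ that
are bounded from $W^{s, p}_G$ to $W^{s + \mu, p}_G$ for all $s$ and all $\Gamma$-invariant $G$, and satisfy
\[
  \sum_{j = 1}^m P_j(D) Q_j(D) = I - \Omega(D).
\]
\end{lemma}

\begin{proof}
Repeating some of the polynomials, we may assume that $m > n$. Let $Z$ be the set of their common zeros, and let
$\mathcal{T} = \RR^n + \ii \Gamma^{\circ}$.

\textit{Step 1: a pseudoconvex neighbourhood of $\mathcal{T} \setminus \{ 0 \}$.} For each
$\zeta \in Z \setminus \{ 0 \}$ there is $\gamma \in \interior \Gamma$ with $\gamma \cdot \im \zeta > 0$. By
compactness and homogeneity there are $\gamma_1, \ldots, \gamma_r \in \interior \Gamma$ and $c > 0$ such that the
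convex function $\rho(y) = \max_l \gamma_l \cdot y$ satisfies
\[
  \rho(\im \zeta) \ge c |\zeta| \enspace \text{on } Z, \qquad \rho(y) \le - c |y| \enspace \text{on } \Gamma^{\circ}.
\]
Consider the function of one complex variable
\[
  w_0(\xi + \ii y) = |y| - 1 + \re \frac{1}{1 + |y| - \ii \xi}.
\]
It is Lipschitz, even in $y$, and harmonic off the real axis. The gradient of its last term has length at most $1$,
so $\partial_y w_0 \ge 0$ at $y = 0+$. Hence $w_0$ is subharmonic. Therefore $w(\zeta) = \sum_j w_0(\zeta_j)$ is
plurisubharmonic and Lipschitz on $\CC^n$, with $w(0) = 0$ and $w(\xi) \le - |\xi|^2 / (1 + |\xi|^2)$ for
$\xi \in \RR^n$. Choose $\varepsilon > 0$ so that $\varepsilon w$ has Lipschitz constant at most $c/2$, and put
\[
  v(\zeta) = \rho(\im \zeta) + \varepsilon w(\zeta), \qquad U = \{ \zeta \in \CC^n \mid v(\zeta) < 0 \}.
\]
Since $v$ is continuous and plurisubharmonic on $\CC^n$, the open set $U$ is pseudoconvex. On $U$ we have
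$\rho(\im \zeta) \le c |\zeta| / 2$. The closed cone defined by this inequality meets $Z$ only at the origin, so
\begin{equation} \label{eq:LowerBoundP}
  |P(\zeta)| \ge c_1 |\zeta|^{\mu} \quad \forall \zeta \in U
\end{equation}
with $c_1 > 0$. For $\zeta = \xi + \ii y \in \mathcal{T}$ we have
$v(\zeta) \le - c |y| / 2 - \varepsilon |\xi|^2 / (1 + |\xi|^2)$. As $v$ is Lipschitz, there is $c_2 > 0$ such that
$U$ contains the ball of radius $c_2 \min\{ |\zeta|^2, 1 \}$ about each $\zeta \in \mathcal{T} \setminus \{ 0 \}$.

\textit{Step 2: division at one scale.} Let $L = (2 n + 1) \mu$. By \eqref{eq:LowerBoundP}, Skoda's theorem applies
to $f = (e_l \cdot \zeta)^L$ and $\varphi = (n + 1) \log(1 + |\zeta|^2)$. We obtain holomorphic functions $h_{jl}$ on
$U$ with
\[
  (e_l \cdot \zeta)^L = \sum_j P_j h_{jl}, \qquad \int_U |h_{jl}|^2 (1 + |\zeta|)^{- C} < \infty
\]
for some $C$. By the Cauchy estimates on the balls from Step~1, each derivative of $h_{jl}$ is bounded on
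$\mathcal{T} \setminus \{ 0 \}$ by a constant times a power of $|\zeta| + |\zeta|^{-1}$. Writing
$t_l = e_l \cdot \zeta$, we have $\Omega(\zeta) - \Omega(2 \zeta) = \sum_l t_l^L \psi_l(\zeta)$ on $\mathcal{T}$,
where
\[
  \psi_l(\zeta) = \frac{\omega(t_l) - \omega(2 t_l)}{t_l^L} \prod_{i < l} \omega(2 t_i) \prod_{i > l} \omega(t_i).
\]
On $\mathcal{T}$ the functions $\psi_l$ and all their derivatives decrease rapidly at infinity and vanish to
infinite order at $0$. So the same is true of $g_j = \sum_l \psi_l h_{jl}$, extended by $g_j(0) = 0$, and
\[
  \sum_j P_j(\zeta) g_j(\zeta) = \Omega(\zeta) - \Omega(2 \zeta) \quad \forall \zeta \in \mathcal{T}.
\]
For $\xi \in \RR^n$ and $y \in \Gamma^{\circ} \setminus \{ 0 \}$ the function $\tau \mapsto g_j(\xi + \tau y)$ is
holomorphic in the upper half-plane and continuous up to its boundary. By Cauchy's theorem,
\[
  \int e^{\ii x \cdot \xi} g_j(\xi) \, d \xi
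  = e^{- t x \cdot y} \int e^{\ii x \cdot \xi} g_j(\xi + \ii t y) \, d \xi \quad \forall t > 0.
\]
If $x \cdot y > 0$, the right-hand side tends to zero as $t \to \infty$. Since $\Gamma^{\circ \circ} = \Gamma$, the
restriction of $g_j$ to $\RR^n$ is the Fourier transform of a Schwartz function supported in $\Gamma$.

\textit{Step 3: summation over scales.} Put $Q_j(\xi) = \sum_{\nu \ge 1} 2^{- \nu \mu} g_j(2^{- \nu} \xi)$. The
behaviour of $g_j$ at zero and infinity gives
$|\partial^{\alpha} Q_j(\xi)| \le C_{\alpha} (1 + |\xi|)^{- \mu - |\alpha|}$, and the partial sums obey the same
bounds. By Mikhlin's theorem $Q_j(D)$ gains $\mu$ derivatives. It preserves supports in $G$, because each term of the
series does. Finally, by the homogeneity of $P_j$,
$\sum_j P_j Q_j = \sum_{\nu \ge 1} (\Omega_{\nu} - \Omega_{\nu - 1}) = 1 - \Omega$.
\end{proof}

\subsection{Sufficiency}

We turn the required estimate into the exactness of a sequence of $R$-modules, by the familiar device of passing to
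bounded sequences modulo null sequences. For a closed set $G$ put
\[
  \mathscr{H}^s(G) =
  \frac{\big\{ \text{bounded sequences } (u_{\nu}) \text{ in } W^{s, p}_G
  \text{ with } \| u_{\nu} \|_{s - 1, p} \to 0 \big\}}
  {\big\{ \text{sequences } (u_{\nu}) \text{ in } W^{s, p}_G \text{ with } \| u_{\nu} \|_{s, p} \to 0 \big\}},
\]
and let $\mathscr{H}(G) = \bigoplus_{s \in \mathbb{Z}} \mathscr{H}^s(G)$ be the algebraic direct sum. We say that a
linear operator has \textit{order $m$} if it is bounded from $W^{s, p}_G$ to $W^{s - m, p}_{G'}$ for every $s$. Such
an operator induces maps $\mathscr{H}^s(G) \to \mathscr{H}^{s - m}(G')$, and these maps are zero if the operator also
has order $m - 1$. Letting $\zeta_j$ act as the first order operator $D_j$, we make $\mathscr{H}(G)$ a graded
$R$-module. Inclusions and Fourier multipliers induce $R$-linear maps. So does multiplication by a test function,
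since its commutator with $D_j$ has order zero.

\begin{lemma} \label{lem:FaceComplex}
Let $\sigma$ be a pointed polyhedral cone of dimension $m \ge 1$, let $\Psi \colon \RR^n \to \RR^n$ be continuous,
and put $G_{\tau} = \Psi^{-1}(\tau^{\circ})$ for the faces $\tau$ of $\sigma$. Suppose that all $G_{\tau}$ are
$\Gamma$-invariant for one closed convex cone $\Gamma$ with nonempty interior. Then there is an exact sequence of
$R$-modules
\[
  0 \to \mathscr{H}(G_{\sigma}) = \mathscr{C}_m \to \mathscr{C}_{m - 1} \to \ldots \to \mathscr{C}_0,
  \qquad \mathscr{C}_j = \bigoplus_{\dim \tau = j} \mathscr{H}(G_{\tau}).
\]
\end{lemma}

\begin{proof}
Let the polytope $\Pi$ be a cross-section of $\sigma$. The faces of $\sigma$ of dimension $j$ correspond to the faces
of $\Pi$ of dimension $j - 1$, with $\{ 0 \}$ corresponding to the empty face. Let $(C_j, \partial)$ be the augmented
cellular chain complex of $\Pi$ over $\CC$, indexed by $j = \dim \tau$. If $\tau' \subset \tau$, then
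$G_{\tau} \subset G_{\tau'}$. So the constant matrices $\partial$ make the modules $\mathscr{C}_j$ into a complex.

Fix $x \in \RR^n$. The faces $\tau$ with $x \in G_{\tau}$ span a subcomplex $C_{\bullet}(x)$. They correspond to the
faces of $\Pi$ contained in the convex set $\Pi_x = \{ y \in \Pi \mid \Psi(x) \cdot y \le 0 \}$. The union of these
faces is a deformation retract of $\Pi_x$. Indeed, any other face $\Delta$ has a relative interior point $y_0$ with
$\Psi(x) \cdot y_0 > 0$. Moving radially away from $y_0$ retracts $\Delta \cap \Pi_x$ onto its intersection with the
relative boundary of $\Delta$, and we perform these retractions in order of decreasing dimension. Thus the union is
empty or contractible, and in both cases $C_{\bullet}(x)$ is exact in all degrees $j \ge 1$.

Choose linear maps $h(x) \colon C_j(x) \to C_{j + 1}(x)$, depending only on the subcomplex, such that
$\partial h(x) + h(x) \partial = I$ in degrees $j \ge 1$. The function $x \mapsto h(x)$ is measurable and takes
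finitely many values. Now apply the operators \eqref{eq:Retraction} componentwise. If $u = (u_{\tau})$ with
$u_{\tau} \in W^{s, p}_{G_{\tau}}$, $\dim \tau = j$, then $(\mathcal{S} u)(x) \in C_j(x) \otimes \ell^2_s$ for a.e.\
$x$. So $\mathcal{K} u = \mathcal{R} (h \, \mathcal{S} u)$ is well defined, its component with index $\tau'$ is
supported in $G_{\tau'}$, and $\mathcal{K}$ has order zero. Since $\mathcal{R}$ and $\mathcal{S}$ commute with
$\partial$, we get $\partial \mathcal{K} + \mathcal{K} \partial = \mathcal{R} \mathcal{S} = I$ in degrees $j \ge 1$.
This identity passes to the spaces $\mathscr{C}_j$ and proves exactness.
\end{proof}

\begin{lemma} \label{lem:ExtVanishing}
Let $0 \le q \le n$, and let $Z \subset \CC^n$ be an algebraic cone that contains no $z \ne 0$ with
$\im z \in \Sigma_q(E)$. If $Y$ is a finitely generated $R$-module supported in $Z$, then
\[
  \Ext^a_R\big( Y, \mathscr{H}(\overline{E}) \big) = 0 \quad \text{for } 0 \le a \le q.
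\]
\end{lemma}

\begin{proof}
We may assume that $Y \ne 0$. Choose homogeneous polynomials $P_j$ of the same positive degree whose set of common
zeros is $Z$. Replacing them by their powers, we may assume that $P_j Y = 0$.

\textit{Step 1: a model at one point.} Fix $x_0 \in \overline{E}$. For $\delta > 0$ and a face $\sigma$ of
$N = N(x_0)$ consider the closed convex cone
\[
  \Gamma_{\sigma} = \{ v \in \RR^n \mid v \cdot y \le - \delta |v| |y| \enspace \forall y \in \sigma \}.
\]
It contains $\Gamma_N$, and for small $\delta$ it contains any given compact subset of $\interior \sigma^{\circ}$.
If $\dim \sigma \le q$, then for every unit vector $z \in Z$ there is $v \in \interior \sigma^{\circ}$ with
$v \cdot \im z > 0$, and by compactness finitely many $v$ suffice. So we can fix $\delta$ such that $\Gamma_N$ has
nonempty interior and
\begin{equation} \label{eq:TubeAvoided}
  Z \cap (\RR^n + \ii \Gamma_{\sigma}^{\circ}) = \{ 0 \} \quad \text{whenever } \dim \sigma \le q.
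\end{equation}
Let $\Psi$ be the chart from Definition~\ref{def:Polytope}. Multiply $\Psi(x) - (x - x_0)$ by a standard cut-off
function of a sufficiently small ball about $x_0$. In this way, without changing $\Psi$ near $x_0$, we may assume
that $\Psi$ is defined on $\RR^n$ and that $\Psi(x) - x$ has Lipschitz constant at most $\delta$. Put
$G_{\sigma} = \Psi^{-1}(\sigma^{\circ})$. Then $G_N$ coincides with $\overline{E}$ near $x_0$. For
$x \in G_{\sigma}$, $v \in \Gamma_{\sigma}$ and $y \in \sigma$ we have
\[
  \Psi(x + v) \cdot y \le \Psi(x) \cdot y + v \cdot y + \delta |v| |y| \le 0.
\]
Thus $G_{\sigma}$ is $\Gamma_{\sigma}$-invariant, and in particular $\Gamma_N$-invariant.

\textit{Step 2: induction over the faces.} We show by induction on $m = \dim \sigma$ that
$\Ext^a_R(Y, \mathscr{H}(G_{\sigma})) = 0$ for $a \le q$.

Let $m \le q$. By \eqref{eq:TubeAvoided} we can apply Lemma~\ref{lem:Parametrix} with $\Gamma = \Gamma_{\sigma}$.
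The operator $\Omega(D)$ has order $-1$. So the identity of $\mathscr{H}(G_{\sigma})$ equals $\sum_j P_j Q_j$, where
the $Q_j$ are $R$-linear endomorphisms. Multiplication by $P_j$ is zero on
$\Ext^a_R(Y, \mathscr{H}(G_{\sigma}))$, because $P_j Y = 0$. Hence these modules vanish for all $a$.

Let $m > q$. In the sequence of Lemma~\ref{lem:FaceComplex} denote by $\mathscr{K}_j$ the image of $\mathscr{C}_j$ in
$\mathscr{C}_{j - 1}$. By the induction hypothesis, $\Ext^a_R(Y, \mathscr{C}_j) = 0$ for $a \le q$ and $j < m$. Since
$\mathscr{K}_1 \subset \mathscr{C}_0$, we have $\Hom_R(Y, \mathscr{K}_1) = 0$. The long exact sequences associated
with
\[
  0 \to \mathscr{K}_{j + 1} \to \mathscr{C}_j \to \mathscr{K}_j \to 0, \quad 1 \le j < m,
\]
now give, successively, $\Ext^a_R(Y, \mathscr{K}_j) = 0$ for $a \le \min\{ q, j - 1 \}$. As
$\mathscr{K}_m \cong \mathscr{H}(G_{\sigma})$ and $m - 1 \ge q$, the induction is complete.

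\textit{Step 3: gluing.} Cover $\overline{E}$ by finitely many open sets $U_i$, in each of which $\overline{E}$
coincides with a set $G^i$ of the form $G_N$ from Step~1. Choose $\chi_i \in C_0^{\infty}(U_i)$ with
$\sum_i \chi_i^2 = 1$ near $\overline{E}$. The maps $u \mapsto (\chi_i u)_i$ and
$(v_i)_i \mapsto \sum_i \chi_i v_i$ exhibit the $R$-module $\mathscr{H}(\overline{E})$ as a direct summand of
$\bigoplus_i \mathscr{H}(G^i)$. The lemma follows from Step~2.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:Main}]
Assume (D) and (R), and write $\mathscr{H} = \mathscr{H}(\overline{E})$. Let $\mathcal{F}$ be the finite free
resolution of $M$ formed by the matrices $A_i$, and let $\mathcal{F}^*$ be the dual complex. Then
$\mathcal{F} \otimes_R \mathscr{H} = \Hom_R(\mathcal{F}^*, \mathscr{H})$, and the cohomology modules of
$\mathcal{F}^*$ are $\Ext^i_R(M, R)$. This gives the hyper-Ext spectral sequence
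\[
  \Ext^a_R\big( \Ext^i_R(M, R), \mathscr{H} \big) \Longrightarrow \Tor^R_{i - a}(M, \mathscr{H}).
\]
The terms contributing to $\Tor_1$ have $a = q$ and $i = q + 1$ with $0 \le q \le n - 1$. The module
$\Ext^{q + 1}_R(M, R)$ is supported in $Z_{q + 1}$, so these terms vanish by (R) and Lemma~\ref{lem:ExtVanishing}.
Hence $\Tor^R_1(M, \mathscr{H}) = 0$. In other words, every $\mathbf{u} \in \mathscr{H}^d$ with $A \mathbf{u} = 0$ is
a finite sum
\begin{equation} \label{eq:SyzygyRepr}
  \mathbf{u} = \sum_l h_l \mathbf{w}_l, \qquad \mathbf{w}_l \in \mathscr{H}, \quad
  h_l \in R^d \text{ homogeneous}, \quad A h_l = 0.
\end{equation}

Let $\mathfrak{m} = (\zeta_1, \ldots, \zeta_n)$. Lemma~\ref{lem:ExtVanishing} with $Z = \{ 0 \}$ and $q = n$,
together with the Koszul resolution of $R / \mathfrak{m}$, gives
$\mathscr{H} / \mathfrak{m} \mathscr{H} \cong \Ext^n_R(R / \mathfrak{m}, \mathscr{H}) = 0$. Thus
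$\mathscr{H} = \mathfrak{m}^j \mathscr{H}$ for all $j$, and in \eqref{eq:SyzygyRepr} we may assume that the degree
$n_l$ of each $h_l$ exceeds $j_0$. Since $A h_l = 0$, the degree of $B h_l$ is at most $n_l - 1 + k$. By (D) there is
$h'_l \in R_{\le n_l - 1}^d$ with $B (h_l - h'_l) = 0$.

Suppose now that the range of \eqref{eq:Operator} is not closed, and let $\mathcal{N}$ be the kernel of this
operator. Then there is a bounded sequence $(u_{\nu})$ in $(W^{s + k, p}_{\overline{E}})^d$ with
\[
  \dist(u_{\nu}, \mathcal{N}) = 1, \qquad \| B(D) u_{\nu} \|_{s, p} \to 0.
\]
A subsequence converges weakly to an element of $\mathcal{N}$. Subtracting it, we may assume that $u_{\nu} \to 0$
weakly. By Rellich's theorem $\| u_{\nu} \|_{s + k - 1, p} \to 0$. So $(u_{\nu})$ defines a class
$\mathbf{u} \in \mathscr{H}^{s + k}(\overline{E})^d$, and $A \mathbf{u} = 0$. Taking graded components in
\eqref{eq:SyzygyRepr}, we may assume that $\mathbf{w}_l \in \mathscr{H}^{s + k + n_l}(\overline{E})$. Let
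$(w_{l \nu})$ represent $\mathbf{w}_l$. Then $\| h'_l(D) w_{l \nu} \|_{s + k, p} \to 0$, and therefore
\[
  \Big\| u_{\nu} - \sum_l (h_l - h'_l)(D) w_{l \nu} \Big\|_{s + k, p} \to 0.
\]
The sum belongs to $\mathcal{N}$, which contradicts $\dist(u_{\nu}, \mathcal{N}) = 1$.
\end{proof}

\section{Applications to the calculus of variations}
\label{sect:Applications}

We now return to the question from the introduction, and then illustrate how the answer depends on the domain.

\subsection{Problems with linear nonholonomic constraints}

Let $E$ be a curvilinear polytope, $B_0, \ldots, B_n$ be real $\ell \times d$ matrices, and
$b \in L^2(E; \RR^{\ell})$. Consider the problem
\begin{equation} \label{prob:Nonholonomic}
\begin{split}
  &\min_{u \in \overline{u} + W^{1, 2}_0(E; \RR^d)} \enspace \int_E f(u(x), \nabla u(x), x) \, dx
  \\
  &\text{subject to} \enspace B_0 u + \sum_{j = 1}^n B_j \partial_j u = b \enspace \text{a.e. in } E,
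\end{split}
\end{equation}
where $\overline{u} \in W^{1, 2}(E; \RR^d)$ satisfies the constraint. Call a Carath\'{e}odory integrand
$f = f(u, \xi, x)$ \textit{admissible} if it has a gradient in $(u, \xi)$ that is Lipschitz uniformly in $x$, and
$f(0, 0, \cdot) \in L^1(E)$, $\nabla_{(u, \xi)} f(0, 0, \cdot) \in L^2(E)$. After the shift by $\overline{u}$,
problem \eqref{prob:Nonholonomic} has the form $(\mathcal{P})$ with
\[
  X = W^{1, 2}_0(E; \RR^d), \quad H = L^2(E; \RR^{\ell}), \quad F = B(D), \quad
  B(\zeta) = B_0 + \ii \sum_{j = 1}^n \zeta_j B_j.
\]

\begin{theorem} \label{thm:Nonholonomic}
The following statements are equivalent:
\begin{enumerate}
\item the matrix $B$ and the domain $E$ satisfy \textup{(D)} and \textup{(R)} with $k = 1$;
\item for every admissible $f$ and every locally optimal solution $u$ of \eqref{prob:Nonholonomic} there is
$\lambda \in L^2(E; \RR^{\ell})$ such that for all $w \in W^{1, 2}_0(E; \RR^d)$
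\[
  \int_E \big( \nabla_u f(u, \nabla u, x) \cdot w + \nabla_{\xi} f(u, \nabla u, x) \cdot \nabla w
  + \lambda \cdot B(D) w \big) \, dx = 0;
\]
\item for every admissible $f$ for which \eqref{prob:Nonholonomic} has finite optimal value, the augmented
Lagrangian \eqref{eq:AugmLagr} is completely exact.
\end{enumerate}
If $E$ is a box, then \textup{(R)} means that for each $q$ the matrix $A_{q + 1}(z)$ attains its maximal rank at all
$z \in \CC^n \setminus \{ 0 \}$ with at most $q$ nonreal coordinates.
\end{theorem}

\begin{proof}
A real operator has closed range exactly when its complexification does. By Theorem~\ref{thm:Main} with $s = 0$ and
$p = 2$, the first statement says that $F$ has closed range. Admissible integrands define functionals with Lipschitz
gradient on $X$, and these include all the functionals $\frac{1}{2} \| \cdot - z \|^2$, $z \in X$. It remains to
apply Theorem~\ref{thm:Abstract}.
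\end{proof}

\begin{remark}
In \cite[Sect.~3.3]{DolgopolikII} the coefficients may depend on $x$, and the augmented Lagrangian is formed in a
space of functions with square integrable mixed derivatives. Here the coefficients are constant and it is formed in
$W^{1, 2}_0$ itself, so that computing $\nabla \mathcal{I}(u) + F^* \lambda$ amounts to a Dirichlet problem for
$I - \Delta$. In return, no assumption on the regularity of solutions, coercivity, lower semicontinuity, or the
existence of minimizers or multipliers is needed.
\end{remark}

The case without boundary conditions follows by duality.

\begin{corollary} \label{cor:Korn}
Let $E$ be a curvilinear polytope and $B$ be a polynomial matrix of degree at most $k$. The operator
$\mathcal{A} = B(-D)^T$ satisfies the Korn inequality \eqref{eq:Korn} if and only if \textup{(D)} and \textup{(R)}
hold.
\end{corollary}

\begin{proof}
Inequality \eqref{eq:Korn} says that $\mathcal{A} \colon W^{k, p}(E)^{\ell} \to L^p(E)^d$ has closed range. This
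operator is the adjoint of \eqref{eq:Operator} with $s = - k$ and with $p'$ in place of $p$. Apply Banach's closed
range theorem and Theorem~\ref{thm:Main}.
\end{proof}

\subsection{Dependence on the domain}

Let us say that the \textit{multiplier rule holds} for $B$ on $E$ if the operator \eqref{eq:Operator} has closed
range. In the examples we use complex unknowns. Separating real and imaginary parts turns them into real
constraints of the form \eqref{prob:Nonholonomic} and does not affect the closedness of the range.

\begin{corollary} \label{cor:LowDim}
Let $B$ be homogeneous of degree $k$ and have constant rank on $\RR^n \setminus \{ 0 \}$.
\begin{enumerate}
\item If $n = 2$, the multiplier rule holds on every curvilinear polytope.
\item If $n = 3$, there is a finite, possibly empty, family of planes through the origin such that the rule holds on
a convex polytope if and only if no facet normal lies in one of these planes. In particular, it holds on almost
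every rotated copy of a given convex polytope. On the ball it holds if and only if the family is empty.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (D) and the case $q = 0$ of (R) hold by assumption. Since $\dim Z_i \le n - i$, we have
$Z_n \subset \{ 0 \}$, which settles the case $n = 2$. If $n = 3$, only the case $q = 1$ of (R) remains, and
$Z_2 \setminus \{ 0 \}$ is a finite union of punctured complex lines $\CC z \setminus \{ 0 \}$. These contain no real
points, because $Z_2 \subset Z_1$. So the imaginary parts of the points of such a line are exactly the nonzero
vectors of the plane spanned by $\re z$ and $\im z$. These planes form the required family.
\end{proof}

\begin{example}
Let $n \ge 3$ and $z = (1, z_2, \ldots, z_n) \in \CC^n$. Consider the constraint
\[
  \sum_{j = 2}^n (\partial_j - z_j \partial_1) u_j = 0.
\]
The resolution is the Koszul complex of $n - 1$ linear forms. Thus $Z_1 = \ldots = Z_{n - 1} = \CC z$ and
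$Z_n = \emptyset$. On a box, (R) says that no nonzero multiple of $z$ has two real coordinates. Hence \textit{the
multiplier rule holds on a box if and only if the coordinates of $z$ are pairwise linearly independent over $\RR$}.
On the ball it fails for every $z$.

For instance, let $z = (1, \ii, \varepsilon + \ii \varepsilon)$ with $\varepsilon \in \RR$. The symbol is surjective
at all nonzero real frequencies for every $\varepsilon$, but the rule holds on the unit cube only for
$\varepsilon \ne 0$. For $z = (1, 2, \ii, 1 + \ii)$ the conditions coming from the interior and from the facets of
the cube are satisfied, and the rule fails only because of the faces of codimension two.
\end{example}

\begin{example}
For $n = 4$ consider the constraint $(\partial_1 + \ii \partial_2) u_1 + (\partial_3 + \ii \partial_4) u_2 = 0$. Its
symbol has constant rank at nonzero real frequencies, and
$Z_2 = \{ z \mid z_2 = \ii z_1, \ z_4 = \ii z_3 \}$. Every real vector is the imaginary part of a point of $Z_2$. So
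the multiplier rule fails on every curvilinear polytope, and so does \eqref{eq:Korn} for the adjoint operator. On
smooth domains this reflects the well-known loss of derivatives in the $\overline{\partial}$-problem in $\CC^2$.
\end{example}

\begin{example}
For $n = 2$ let $B = (a, a + 1)$, where $a = \zeta_1 + \ii \zeta_2$. Then $Z_1 = \{ a = 0 \}$ and
$Z_2 = \emptyset$, so (R) holds on every domain. We have $B R^2 = R$, but a polynomial of degree $j + 1$ whose
leading form is not divisible by $a$ does not belong to $B R^2_{\le j}$. Thus (D) fails, and the zero order term
destroys the multiplier rule, which holds for the principal part.
\end{example}

\begin{remark}
Our proof of sufficiency uses that the tangent cones of $E$ are convex and polyhedral. We do not know the
corresponding criterion for arbitrary convex domains, for polyhedra with re-entrant edges, or for operators with
variable coefficients.
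\end{remark}

\section*{Appendix. The proof of Theorem~\ref{thm:Abstract}}

The two directions are proved in separate lemmas.

\begin{lemma}
If $F$ has closed range, then the second and third statements of Theorem~\ref{thm:Abstract} hold.
\end{lemma}

\begin{proof}
At a locally optimal solution $\nabla \mathcal{I}(u) \in (\ker F)^{\perp} = F^* H$, which is the second statement.

Let $L$ be a Lipschitz constant of $\nabla \mathcal{I}$, and let $\mathcal{I}_* > - \infty$ be the optimal value.
Choose $\varkappa$ such that $\| w \| \le \varkappa \| F w \|$ on $(\ker F)^{\perp}$. Then $F F^*$ is invertible on
the range of $F$, and its inverse has norm at most $\varkappa^2$. Given $(u, \lambda)$, put $r = F u$ and
$g = \nabla \mathcal{I}(u) + F^* \lambda$, and let $w$ be the projection of $u$ onto $(\ker F)^{\perp}$. Then
$\| w \| \le \varkappa \| r \|$, $|\langle g, w \rangle| \le \varkappa^2 \| F g \| \| r \|$, and
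\[
  \mathcal{I}(u) + \langle \lambda, r \rangle \ge \mathcal{I}(u - w) + \langle g, w \rangle - \frac{L}{2} \| w \|^2.
\]
Since $u - w$ is feasible, with $c_0 = L \varkappa^2 + 2 \varkappa^4$ we obtain
\begin{equation} \label{eq:LowerEstimate}
  \mathscr{L}(u, \lambda, c) \ge \mathcal{I}_* + \frac{c - c_0}{2} \| r \|^2 + \frac{1}{4} \| F g \|^2.
\end{equation}
On the other hand, for feasible $v$ and any $\lambda$,
\begin{equation} \label{eq:Multiplier}
  \mathscr{L}(v, \lambda(v), c) = \mathcal{I}(v), \quad \text{where }
  \lambda(v) = \lambda - (F F^*)^{-1} F \big( \nabla \mathcal{I}(v) + F^* \lambda \big).
\end{equation}
Hence the infimum of $\mathscr{L}(\cdot, c)$ is $\mathcal{I}_*$ for $c > c_0$. At a global minimizer
\eqref{eq:LowerEstimate} gives $r = 0$ and $F g = 0$, so $u$ is globally optimal. Then $g$ lies in both $\ker F$ and
$(\ker F)^{\perp}$, and so $g = 0$. Conversely, $\mathscr{L}(u, \lambda, c) = \mathcal{I}(u)$ at every KKT point.
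This proves the first two properties in the definition of complete exactness.

Let $(u, \lambda) \in S_c(\gamma)$ be stationary. Estimating the Dini derivative in the direction $(- w, 0)$, we get
\[
  c (1 + \| \lambda \|^2) \| r \|^2 \le \big( \varkappa^2 + L \varkappa \| F \| \big) \| F g \| \| r \|.
\]
The gradient in $\lambda$ vanishes, that is, $r + c \| r \|^2 \lambda + F F^* F g = 0$. Hence
\[
  \| F g \| \le \varkappa^2 \| r \| \big( 1 + c \| \lambda \| \| r \| \big).
\]
If $r \ne 0$, these two inequalities give $1 \le C (1/c + \| r \|)$, where $C$ depends only on $\varkappa$, $L$ and
$\| F \|$. By \eqref{eq:LowerEstimate} we have $\| r \|^2 \le 2 (\gamma - \mathcal{I}_*) / (c - c_0)$, so this is
impossible once $c$ exceeds some $c(\gamma)$. Thus $r = 0$ and $F g = 0$. At any point with these two properties
$\mathscr{L}(\cdot, c)$ is differentiable with gradient $(g, 0)$. It follows that $(u, \lambda)$ is a KKT point, and
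also that all KKT points are stationary. This proves the third property.

Finally, a local minimizer $(u, \lambda) \in S_c(\gamma)$ is stationary, hence a KKT point. In
\eqref{eq:Multiplier} we then have $\lambda(v) \to \lambda$ as $v \to u$. So $\mathcal{I}(v) \ge \mathcal{I}(u)$ for
all feasible $v$ near $u$.
\end{proof}

\begin{lemma}
If the second or the third statement of Theorem~\ref{thm:Abstract} holds for the functions
$\mathcal{I}(u) = \frac{1}{2} \| u - z \|^2$, then $F$ has closed range.
\end{lemma}

\begin{proof}
For $z \in (\ker F)^{\perp}$ the solution of $(\mathcal{P})$ is $u = 0$, and a multiplier satisfies
$F^* \lambda = z$. So the second statement implies that $F^*$, and hence $F$, has closed range.

If the third statement holds for $z = 0$, then for some $c$ and all $\lambda \in H$
\[
  0 \le \mathscr{L}(- F^* \lambda, \lambda, c)
  = - \frac{1}{2} \| F^* \lambda \|^2 + \frac{c}{2} \big( 1 + \| \lambda \|^2 \big) \| F F^* \lambda \|^2.
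\]
Replace $\lambda$ by $t \lambda$, divide by $t^2$, and let $t \to 0$. This gives $\| w \|^2 \le c \| F w \|^2$ for
all $w \in F^* H$, and by density for all $w \in (\ker F)^{\perp}$. Hence the range of $F$ is closed.
\end{proof}

\end{document}
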